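# Weak Recoverability Transfers from ℓ₁ to General Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—If ℓ₁-minimization recovers every signal of a given sparsity, then so does every concave metric prior. For many structured matrices, however, ℓ₁-minimization recovers most signals at sparsity levels where no method recovers all of them, and there this comparison says nothing. In this work, an average-case comparison is proved for arbitrary matrices. If the ℓ₁ null space condition holds with a fixed margin on most supports, then most signals of proportionally smaller sparsity are the unique global minimizer of all concave priors at once. The proportion depends only on the amplitude distribution, and an example shows that the margin cannot be omitted. For incoherent tight frames with K rows and N columns, the guarantee for general concave priors is thereby extended from order √K nonzeros, for all signals, to order K/ln N nonzeros, for most signals.

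**Keywords:** Compressive Sensing, Concave Priors, Weak Recoverability, Null Space Property, Incoherence.

## I. INTRODUCTION

Compressive Sensing offers two kinds of assurance. Strong guarantees cover every sufficiently sparse signal. Weak guarantees allow a small exceptional set and often reach much further. Let f ∈ ℝᴺ be a signal on Ω = {1,…,N} with support T₀, and let Φ be a K × N measurement matrix. Trzasko and Manduca [1] study the reconstruction model

$$\min_u \sum_{x\in\Omega}\rho(|u(x)|)\quad\text{s.t.}\quad \Phi u=\Phi f. \tag{1}$$

Here a *concave prior* is any nondecreasing concave function ρ on [0,∞) with ρ(0) = 0 that is not identically zero. The class contains the ℓ₁ and ℓ₀ priors and the families used in [1]–[4],

$$t^\sigma\ \ (0<\sigma\le1),\qquad \ln(1+t/\sigma),\qquad 1-e^{-t/\sigma},\qquad \frac{t}{t+\sigma}. \tag{2}$$

The starting point of [1] is that nothing is lost by leaving the convex model. By a theorem of Gribonval and Nielsen [5], strong recoverability under ℓ₁ implies strong recoverability under every concave prior. Later comparisons [6], [7] also concern all signals of a given sparsity. The subject of [1], however, is a weak form of recoverability, defined by measuring a set of bad residuals. This suggests measuring the set of bad *signals* and asking whether the comparison survives. If ℓ₁ recovers most signals, must every concave prior recover most signals?

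Existing results do not settle this. For a matrix of coherence μ, the guarantee of [5] holds for fewer than (1+1/μ)/2 nonzeros, which is O(√K) when N ≥ 2K. Random signal models pass this barrier for ℓ₁ [8]–[10], and for ℓ₀ when the amplitudes have a density [8], [9]. These arguments do not cover the priors in between. A dual certificate does not control distant competitors in a nonconvex problem, and results such as [11] require a prior parameter chosen according to the matrix and the data. Moreover, Wang, Xu and Tang [12] showed that power priors can be worse than ℓ₁ on a fixed support and sign pattern.

In this work, the question is answered affirmatively, up to a constant factor in the sparsity, provided that ℓ₁ succeeds with a margin. The signal model and the margin are defined in Section II. The transfer theorem is proved in Section III. In Section IV it is applied to incoherent matrices, and it is shown to fail without a margin.

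## II. WHEN DO ALL CONCAVE PRIORS AGREE?

### A. Universal Recoverability

The signal f will be called *universally recoverable* if it is the unique solution of (1) for every concave prior. In that case the global minimizer is f for each family in (2) and every σ, and it can be found by linear programming. The following standard reduction will be used.

**Lemma 1:** If f is the unique solution of (1) for ρ(t) = min(t,θ), for every θ > 0, then f is universally recoverable.

*Proof:* Fix a concave prior ρ and a feasible u ≠ f. Let t₁ < … < tₙ be the nonzero magnitudes occurring in u and f. At these points and at zero, ρ(t) = Σₖ λₖ min(t,tₖ), where the λₖ are the successive decreases in slope of the piecewise linear interpolant, continued as a constant beyond tₙ. They are nonnegative and not all zero. Summing the corresponding strict inequalities proves the claim. ∎

A *random set of density q* contains each point of Ω independently with probability q. A *random signal of density p* has i.i.d. entries, each nonzero with probability p. For x ∈ T₀, call c(x) = ⌊log₂|f(x)|⌋ the *octave* of x. Let π_c be the probability that a nonzero entry has octave c, and define

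$$D=\Big(\sum_c\sqrt{\pi_c}\Big)^2,\qquad \omega_c=\sqrt{\pi_c/D}. \tag{3}$$

It is assumed that D < ∞, and octaves of probability zero are ignored. Then Σω_c = 1 and Σπ_c/ω_c = D.

The number D is at most the number of possible octaves. It equals 1 for ±1 signals and 3+2√2 for amplitudes uniform on [0,1], and it is bounded by an absolute constant for Gaussian amplitudes.

### B. Recovery by ℓ₁ with a Margin

Let V ≠ {0} be the null space of Φ in ℝᴺ, and put

$$\beta(T)=\max_{h\in V\setminus\{0\}}\frac{\|h_T\|_1}{\|h\|_1}.$$

The function β is monotone and subadditive. All signals supported on T are recovered by ℓ₁ exactly when β(T) < 1/2. The hypothesis used here is that a random set R of density q satisfies

$$\mathbb P\{\beta(R)>1/7\}\le\eta. \tag{4}$$

Average-case results for ℓ₁ usually provide a dual certificate for random signs. The symmetrization argument of Giné and Zinn [13] converts such a certificate into (4).

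**Lemma 2:** Let q ≤ 1/100, and let s carry independent uniform signs on R and vanish elsewhere. Suppose that, with probability at least 1−η₀, some v ∈ V^⊥ satisfies ‖v−s‖_∞ ≤ 1/20. Then (4) holds with η = 60η₀.

*Proof:* The contraction principle [14, inequality (4.20)] states that

$$\mathbb E\,\Psi\Big(\sup_t\sum_x\varepsilon_x|t_x|\Big)\le\mathbb E\,\Psi\Big(\sup_t\sum_x\varepsilon_xt_x\Big)$$

for independent uniform signs εₓ, any bounded set of vectors t, and any convex nondecreasing Ψ. Take Ψ(y) = (y−1/10)₊, and let h range over the vectors of V with ‖h‖₁ = 1. Symmetrization followed by contraction gives

$$\mathbb E\,\Psi(\beta(R)-q)\le\mathbb E\,\Psi\Big(2\sup_h\sum_xs(x)|h(x)|\Big)\le\mathbb E\,\Psi\big(2\sup_h\langle s,h\rangle\big).$$

The last supremum is always at most 1, and is at most 1/20 when v exists. The right side is therefore at most 1.9η₀. By Markov's inequality, the probability in (4) is at most 1.9η₀/(1/7−0.11) ≤ 60η₀. ∎

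## III. TRANSFER OF WEAK RECOVERABILITY

A concave prior may prefer a competitor with a few very large entries outside T₀, which ℓ₁ would reject. Suppose there are a such entries. A random set of density q contains them all with probability qᵃ. It will be shown that such a set allows a points of T₀ to be guessed, at a constant cost in probability per point. Blind guessing succeeds with probability about pᵃ, so competitors must be rare when p is much smaller than q.

Hiding a witness in a larger random set is an idea from the work of Alweiss et al. [15] and Park and Pham [16]. The guessing procedure below supplies the link to sparse recovery.

Throughout this section, f is a random signal of density p ≤ q ≤ 1/100, and (4) holds with η ≤ 1/4.

### A. Decoupling the Residual

Let E ⊂ Ω. An *obstruction of order a ≥ 1 over E* consists of h ∈ V, θ > 0, and pairwise disjoint sets U ⊂ T₀, J ⊂ E and A ⊂ Ω with |A| = a, subject to two conditions. The first is

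$$\sum_{x\in U}\min(|h(x)|,\theta)\ge a\theta+\tau,\qquad \tau=\|h_{\Omega\setminus(U\cup J\cup A)}\|_1. \tag{5}$$

For the second, call x ∈ U *heavy* if |h(x)| > 3θ and *light* otherwise. It is required that

$$|h(x)|\le4|h(y)|\quad\text{whenever }x,y\text{ are heavy and }c(x)=c(y). \tag{6}$$

**Lemma 3:** If β(T₀) < 1/2 and f is not universally recoverable, then there is an obstruction over T₀.

*Proof:* By Lemma 1, there are θ > 0 and a feasible u ≠ f with Σ min(|u|,θ) ≤ Σ min(|f|,θ). Put h = f−u and

$$U=\{x\in T_0:|u(x)|<\theta\},\quad J=T_0\setminus U,\quad A=\{x\notin T_0:|u(x)|>\theta\}.$$

The saving min(|f|,θ) − min(|u|,θ) is at most min(|h|,θ) on U and is nonpositive on J. The cost outside T₀ is θ|A|+τ. This gives (5). The set A is nonempty, since otherwise (5) would imply β(T₀) ≥ 1/2.

At a heavy point |u| < |h|/3, so (3/4)|f| < |h| < (3/2)|f|. This gives (6). ∎

The entries of h on J are uncontrolled, so J will be moved to a separate random set. Construct T₁ jointly with f so that each point, independently, lies in T₀ with probability p, lies in T₁ with probability p, and otherwise lies in neither. The next proof uses the splitting method of van den Berg and Kesten [17].

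**Lemma 4:** An obstruction over T₁ is at least as likely to exist as an obstruction over T₀.

*Proof:* Let Eₖ agree with T₁ on {1,…,k} and with T₀ on the remaining points. It suffices to compare Eₖ₋₁ with Eₖ, conditionally on the states of all points other than k. Consider the candidate obstructions whose requirements on those other points are met.

If some candidate has k ∉ U ∪ J, both conditional probabilities equal one. Otherwise, suppose some candidate has k ∈ J. An obstruction over Eₖ₋₁ then requires k ∈ T₀, while k ∈ T₁ suffices for an obstruction over Eₖ, and these two events both have probability p. In the remaining case every candidate has k ∈ U, and the obstructions over Eₖ₋₁ and Eₖ coincide. ∎

### B. A Procedure for Guessing the Support

Fix a ≥ 1. Let R be an independent random set of density q, and put Z = T₁ ∪ R. The procedure is given Z and inspects f only at points that it selects. All unspecified choices follow fixed rules that do not otherwise depend on f.

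For Y ⊂ Ω, define

$$L(Y)=\{v\in V^\perp:v_Y=0\}.$$

The procedure maintains a set Y, a coset 𝒞 of L(Y), and a set F of points found so far. Each point of F has a guessed sign ŝ(x) and belongs to a bin. There is a *light bin* of weight 1, and a bin of weight ω_c for each octave c. Points of F∖Y are called *pending*.

Its basic operation is to *absorb a set B at precision δ ≤ 1*. The cosets of L(Y ∪ B) contained in 𝒞 form an affine space of dimension at most |B|, with the quotient ℓ_∞ distance. Those meeting [−2,2]ᴺ form a set of diameter at most 4. By volume comparison, this set contains a δ-net of size at most

$$(1+8/\delta)^{|B|}\le(9/\delta)^{|B|}. \tag{7}$$

Absorption replaces 𝒞 by a uniformly random member of the net, and Y by Y ∪ B.

The procedure stops immediately if β(Z) ≤ 2/7. It also stops if there is no X ⊂ Z with |X| ≤ a and β(Z∖X) ≤ 2/7. Otherwise it selects such an X, sets Y = Z∖X, 𝒞 = L(Y) and F = ∅, and absorbs X at precision 1/300. It then performs a rounds, each with three steps.

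1. For v ∈ 𝒞, form the functional
$$\ell(d)=\sum_{x\notin Y}v(x)d(x)-\sum_{x\in F\setminus Y}\hat s(x)d(x),\qquad d\in V. \tag{8}$$
It does not depend on the choice of v. Take d ∈ V maximizing ℓ subject to ‖d_{Ω∖Y}‖₁ ≤ 1. Select each x ∉ Z ∪ F with probability |d(x)|, and stop with the remaining probability.

2. Inspect f(x), and stop if it is zero. Otherwise add x to F. Toss one fair coin to choose ŝ(x), and another to place x in either the light bin or the bin of octave c(x).

3. Toss a fair coin for each of these two bins. On heads, absorb the pending points of that bin, if there are any. The j-th absorption from a bin of weight ω uses precision ω/[300j(j+1)].

The bin weights sum to 2. Hence all precisions used, including the initial one, sum to at most 1/100. The *score* is

$$\Xi_a=\prod_{x\in F}\omega_{c(x)}^{-1}$$

if all rounds are completed, and zero otherwise.

**Lemma 5:** 𝔼 Ξₐ ≤ 2η (pD/(1−p))ᵃ.

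*Proof:* Subadditivity, monotonicity and (4) give ℙ{β(Z) > 2/7} ≤ 2η. Conditionally on T₁ and R, the entries of f outside Z are independent, and each is nonzero with octave c with probability pπ_c/(1−p). Every round inspects a new entry. Given the past, the expected factor that it contributes to the score is therefore at most Σ_c pπ_c/[(1−p)ω_c] = pD/(1−p). ∎

### C. Bounding the Measure of Unrecovered Signals

Let ℰₐ be the event that β(T₀) ≤ 1/7, that β(T₁) ≤ 1/7, and that an obstruction of order a exists over T₁. Put

$$C_1=40\cdot16\cdot2700^2\cdot462<2.2\times10^{12}.$$

**Lemma 6:** On ℰₐ,

$$\mathbb E[\Xi_a\mid f,T_1]\ge\Big(\frac{q}{3C_1}\Big)^a.$$

*Proof:* Fix f, T₁ and an obstruction of order a.

*Favorable sets R.* Write w(x) = min(|h(x)|,θ), and w(B) for the sum of w over B. By (5), |U| ≥ a. Let U₀ consist of a points of U with largest w. Call R *favorable* if

$$A\subset R,\quad R\cap U_0=\emptyset,\quad\beta(R\setminus A)\le\tfrac17,\quad w(R\cap U)\le\tfrac1{25}w(U\setminus U_0).$$

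The first two conditions have probability qᵃ(1−q)ᵃ. Given them, the third fails with probability at most η ≤ 1/4 by monotonicity, and the fourth with probability at most 25q ≤ 1/4 by Markov's inequality. Thus R is favorable with probability at least (q/3)ᵃ. It remains to show that each favorable R has expected score at least C₁⁻ᵃ.

Fix a favorable R. Suppose that F ⊂ U∖Z has r < a points, and put U′ = U∖(Z ∪ F) and G = ‖h_{U′}‖₁. Since U ∩ T₁ = ∅ and w(U∖F) ≥ w(U∖U₀), inequality (5) gives

$$G\ge\tfrac{24}{25}\,w(U\setminus F)\ge\tfrac{24}{25}\big[(a-r)\theta+\tau\big]>0. \tag{9}$$

*Initialization.* By (5), the set Z ∪ T₀ carries at least half of ‖h‖₁. Hence β(Z) ≥ 1/2 − 1/7 > 2/7. On the other hand, β(Z∖A) ≤ 2/7. The procedure therefore finds a set X, which need not equal A.

Let s equal the sign of h on U∖Z and vanish elsewhere. For the initial set Y = Z∖X and any d ∈ V,

$$|\langle s,d\rangle|\le\tfrac17\|d\|_1\le\tfrac15\|d_{\Omega\setminus Y}\|_1.$$

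By the Hahn–Banach theorem, there is a vector e vanishing on Y with ‖e‖_∞ ≤ 1/5 and s−e ∈ V^⊥. Thus s is within ℓ_∞ distance 1/5 of the initial coset L(Y).

If v ∈ 𝒞 is within 0.21 of s, then v ∈ [−2,2]ᴺ. In an absorption at precision δ, some member of the net then contains a vector within δ of v. Suitable choices from the nets consequently maintain

$$\operatorname{dist}_\infty(s,\mathcal C)\le\tfrac15+\tfrac1{100}=0.21. \tag{10}$$

*A guided run.* Consider a version of the procedure in which the random choices are steered as follows. Net members are chosen to maintain (10). The selection in step 1 is conditioned to lie in U′. Signs are guessed as ŝ = s. Light points go to the light bin, and heavy points go to the bins of their octaves.

In step 3, a bin with b pending points is absorbed exactly when 20b exceeds its *reserve*. The reserve of an octave bin is the number of heavy points of that octave remaining in U′. The reserve of the light bin is a−|F|. Only the two bins considered in step 3 can change during a round. Hence, at the start of every round, each bin has at most one twentieth as many pending points as its reserve.

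By (6), the pending heavy points therefore carry ℓ₁ mass at most G/5. The pending light points carry at most 3θ(a−r)/20. Since Y contains J ∪ A, (9) yields

$$\|h_{\Omega\setminus Y}\|_1\le\tfrac65G+(a-r)\theta+\tau\le\tfrac{269}{120}G. \tag{11}$$

By (8) and (10), every d ∈ V satisfies

$$\Big|\ell(d)-\sum_{x\in U'}s(x)d(x)\Big|\le0.21\,\|d_{\Omega\setminus Y}\|_1.$$

Apply this first to h/‖h_{Ω∖Y}‖₁ and then to the maximizer d of step 1. With (11), it gives

$$\|d_{U'}\|_1\ge\tfrac{120}{269}-0.42>\tfrac1{40}.$$

The conditioning in step 1 is thus always on an event of probability at least 1/40, and the guided run completes all a rounds.

*Cost of the guidance.* Let b₁, b₂, … be the sizes of the sets absorbed from one bin, and let n be their sum. The number of points absorbed after the j-th absorption is at most the reserve at that time, which is less than 20bⱼ. Hence

$$\sum_jjb_j=n+\sum_j\sum_{i>j}b_i\le21n.$$

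By concavity of ln j + ln(j+1),

$$\prod_j[j(j+1)]^{b_j}\le(21\cdot22)^n=462^n.$$

By (7), the product of the sizes of all nets in a guided run is therefore at most

$$2700^a\,(2700\cdot462)^a\prod_{x\in F}\omega_{c(x)}^{-1}=(2700^2\cdot462)^a\,\Xi_a.$$

The selections cost at most 40ᵃ in probability, and the coin tosses cost 16ᵃ. Thus a run that has probability Q under guidance has probability at least Q/(C₁ᵃΞₐ) without guidance. Multiplying by Ξₐ and summing over guided runs shows that the expected score is at least C₁⁻ᵃ. ∎

**Theorem 1:** There is an absolute constant C with the following property. Let Φ be any matrix, let q ≤ 1/100, and suppose that a random set R of density q satisfies β(R) ≤ 1/7 with probability at least 1−η. Then a random signal of density

$$p\le\frac{q}{CD}$$

is universally recoverable with probability at least 1−4η.

*Proof:* It may be assumed that η ≤ 1/4. Take C = 10¹⁴. Lemmas 5 and 6 give

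$$\mathbb P(\mathcal E_a)\le2\eta\Big(\frac{3C_1pD}{q(1-p)}\Big)^a\le2\eta\,3^{-a}.$$

These probabilities sum to at most η. Each of β(T₀) and β(T₁) exceeds 1/7 with probability at most η, so an obstruction over T₁ exists with probability at most 3η. By Lemma 4, the same bound holds over T₀. Since ℙ{β(T₀) ≥ 1/2} ≤ η, Lemma 3 completes the proof. ∎

**Remark 1:** Obstructions depend on f only through its support and its octaves. The signs, and the magnitudes within each octave, may therefore be chosen adversarially afterwards.

**Remark 2:** Concave priors are subadditive, so setting entries to zero preserves universal recoverability. Also, |T₀| ≥ ⌊pN⌋ with probability at least 1/2. Theorem 1 thus holds for a uniformly random support of any fixed size S ≤ pN, with failure probability at most 8η.

## IV. EXAMPLES OF TRANSFER AND ITS FAILURE

### A. Incoherent Measurement Matrices

Let Φ have real or complex columns φₓ of unit Euclidean norm, with coherence μ = max_{x≠y}|⟨φₓ,φ_y⟩| and spectral norm ‖Φ‖. Signals and competitors remain real.

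**Corollary 1:** There is an absolute constant c₀ > 0 such that, if N ≥ 2 and

$$\mu\le\frac{c_0}{\ln N},\qquad pN\le\frac{c_0N}{D\,\|\Phi\|^2\ln N},$$

then a random signal of density p is universally recoverable with probability at least 1−1/N.

*Proof:* Put q = CDp, which is at most 1/100 when c₀ is small. In Lemma 2, take v = Re(Φ\*Φ)s, which lies in V^⊥. Each entry of v−s is a sum of independent centered terms bounded by μ, with total variance at most q‖Φ‖². Bernstein's inequality and a union bound allow the choice

$$\eta_0=2N\exp\Big(-\frac1{800q\|\Phi\|^2+14\mu}\Big).$$

Theorem 1 bounds the failure probability by 240η₀, which is at most 1/N when c₀ is small. ∎

Apart from the factor D, these conditions have the same form as those known for ℓ₁ alone [9], [10]. For a tight frame, ‖Φ‖² = N/K, and the permitted sparsity is c₀K/(D ln N). This covers every Fourier sampling pattern whose point spread function has relative side lobes at most c₀/ln N.

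It also covers the union of the identity and Walsh–Hadamard bases for large K. When K is a power of four, that matrix has a null vector with 2√K nonzeros, so no strong guarantee can reach sparsity √K. Nevertheless, every prior in (2), at every σ, recovers most signals with order K/ln K nonzeros.

### B. Failure Without a Margin

It is natural to try to replace (4) by the bare condition β(R) < 1/2. No constant loss in sparsity then suffices, even when D = 1.

**Theorem 2:** For every C′ ≥ 1 and η > 0, there are a matrix Φ and densities q ≤ 1/100 and p ≤ q/C′ such that each of the following has probability at least 1−η.

1. A random set R of density q satisfies β(R) < 1/2.
2. A random signal of density p with uniform ±1 amplitudes is the unique ℓ₁ minimizer and the unique sparsest solution, but does not solve (1) for ρ(t) = min(t,1).

*Proof:* Consider the complete graph on n vertices. A *block* has one coordinate for each vertex, one hub coordinate, and five private coordinates for each edge. Put λᵢ = 0.6 + 0.4i/n and κ = 1 − 1/(20n). The null space of a block is parameterized by edge weights z, with

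$$h(i)=\sum_{j\ne i}z_{ij},\qquad h(\mathrm{hub})=\sum_i\lambda_ih(i),$$

and with value κz_e/5 on each private coordinate of the edge e.

It is first shown that every pair of coordinates, other than the hub together with a vertex, has β < 1/2. Write M = ‖z‖₁ > 0, so that the private coordinates carry total mass κM.

Two private coordinates carry at most 2κM/5. The hub carries no more than all the vertices together, which settles the hub with a private coordinate. For a vertex i with a private coordinate, the hub and the other vertices carry at least 0.6|h(i)|, and it suffices to note that 0.4|h(i)| ≤ 0.4M < 3κM/5.

For two vertices i and j, let P = |h(i)|+|h(j)|, and let H be the mass on the hub and the other vertices. Then H ≥ |λᵢh(i)+λⱼh(j)|, and the claim is that P < H+κM. If h(i)h(j) ≥ 0, this follows from H ≥ 0.6P and P ≤ 2M.

If h(i)h(j) < 0, then P = |h(i)−h(j)|, so the edges with exactly one end in {i,j} have total absolute weight at least P. These edges cancel in h(i)+h(j)−Σ_{k≠i,j}h(k). Hence |h(i)+h(j)| ≤ H+2(M−P), and

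$$\tfrac12|\lambda_i-\lambda_j|\,P\le H+|h(i)+h(j)|\le2(H+M-P).$$

It follows that H+κM ≥ κ(H+M) ≥ κ(1+1/(10n))P > P.

Now suppose that the only nonzero entries of f in a block are 1's at two vertices i and j. Subtracting the null vector of the edge ij lowers the cost under min(t,1) from 2 to 1+κ. The same holds for two entries equal to −1.

Let Φ be block diagonal with B such blocks, and put

$$q=B^{-1/2}n^{-3/4},\qquad p=q\,n^{-1/8}.$$

At either density, the probability that the support contains the hub and a vertex of some block is at most Bnq² = n^{−1/2}. For fixed n, the probability that it contains three points of some block tends to zero as B → ∞. Outside these events β < 1/2. The signal is then also the unique sparsest solution, because every nonzero null vector of a block has at least five nonzero entries.

At density p, the number of blocks containing exactly two nonzeros, both at vertices and of equal sign, converges as B → ∞ to a Poisson variable of mean (n−1)n^{−3/4}/4. Taking n large and then B large proves the theorem. ∎

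The homotopy min(t,σ) can therefore succeed on most signals at both its ℓ₁ and ℓ₀ ends while failing on most signals in between.

## V. SUMMARY

The guarantee that concave priors do as well as ℓ₁ has been carried from strong to weak recoverability. For every measurement matrix, ℓ₁ recovery with a fixed margin on most supports implies that most signals, at proportionally smaller sparsity, minimize all concave priors simultaneously. For incoherent matrices this passes the square-root barrier. Without a margin, the implication is false.

The result concerns global minimizers, and its constant is far too large to guide the design of an experiment. It remains open whether 1/7 can be replaced by any fixed number below 1/2, and whether the dependence on D can be removed.

## REFERENCES

[1] J. Trzasko and A. Manduca, "Relaxed conditions for sparse signal recovery with general concave priors," *IEEE Trans. Signal Processing*, vol. 57, 2009.

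[2] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Processing Letters*, vol. 14, 2007.

[3] E. Candès, M. Wakin, and S. Boyd, "Enhancing sparsity by reweighted ℓ₁ minimization," *J. Fourier Analysis and Applications*, vol. 14, 2008.

[4] J. Trzasko and A. Manduca, "Highly undersampled magnetic resonance image reconstruction via homotopic ℓ₀-minimization," *IEEE Trans. Medical Imaging*, vol. 28, 2009.

[5] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Applied and Computational Harmonic Analysis*, vol. 22, 2007.

[6] J. Liu, J. Jin, and Y. Gu, "Robustness of sparse recovery via F-minimization: a topological viewpoint," arXiv:1301.0093.

[7] H. Tran and C. Webster, "A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations," arXiv:1710.07348.

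[8] E. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Foundations of Computational Mathematics*, vol. 6, 2006.

[9] J. Tropp, "On the conditioning of random subdictionaries," *Applied and Computational Harmonic Analysis*, vol. 25, 2008.

[10] E. Candès and Y. Plan, "Near-ideal model selection by ℓ₁ minimization," *Annals of Statistics*, vol. 37, 2009.

[11] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," arXiv:1504.02923.

[12] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via ℓₚ-minimization (0 ≤ p ≤ 1)," arXiv:1011.5936.

[13] E. Giné and J. Zinn, "Some limit theorems for empirical processes," *Annals of Probability*, vol. 12, 1984.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, vol. 194, 2021.

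[16] J. Park and H. T. Pham, "On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes," *Annals of Mathematics*, vol. 199, 2024.

[17] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Applied Probability*, vol. 22, 1985.
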